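# Stable Monotone and Separable Set Functions: Optimal Dimension and Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Set containment search maps multisets to vectors so that $S\subseteq T$ can be read off from $F(S)\le F(T)$. Sarangi, Sverdlov, Dym and De showed that no finite-dimensional map does this exactly when the elements range over a continuum. We determine what can be achieved instead. We ask that $F$ be monotone and Lipschitz, and that the hinge score $\|[F(S)-F(T)]_+\|_p$ track the distance from $S$ to containment in $T$ whenever that distance is at least $\varepsilon=2^{-L}$. For multisets of at most $k\ge4$ points in a convex subset of $\mathbb R^d$, with $k$ and $d$ fixed, the least distortion in dimension $m$ is
$$\Theta\Big(\max\Big\{L^{1/p},\;L\,(\log L/m)^{1-1/p}\Big\}\Big)$$
for all $1\le p\le\infty$ and $m\ge C\log L$. No such map exists when $m\le\log L$. Thus $\Theta(\log\log(1/\varepsilon))$ coordinates are necessary and sufficient for a stable containment test. We also characterize the separation moduli of Lipschitz weakly MAS functions: every Hölder exponent above $1$ is attainable and the exponent $1$ is not, where the best known exponent was $2$. Our maps use sort pooling, and we prove that sum pooling needs exponentially more coordinates. Finally, we obtain universal monotone models on infinite ground sets, with latent dimension of optimal order.

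## 1 Introduction

Many retrieval problems ask whether a query multiset $S$ is nearly contained in a stored multiset $T$, where the elements are feature vectors. A common approach is to learn a map $F$ from multisets to $\mathbb R^m$ and to rank the candidates $T$ by the hinge score $\|[F(S)-F(T)]_+\|$. Such order embeddings are used for entailment [2], soft set containment [3] and subgraph matching [4]. We ask how many coordinates this requires, and how faithful the score can be.

**MAS functions.** Following Sarangi et al. [1], call $F$ *monotone* if $S\subseteq T$ implies $F(S)\le F(T)$, *separable* if the converse holds, and *MAS* if it is both. They proved that MAS functions do not exist on an infinite ground set, even for multisets of size two. They therefore introduced *weakly MAS* functions, which are parametric monotone functions that may use different parameters to separate different pairs.

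**Motivation for stable MAS functions.** With continuous features, exact containment is neither expected nor observable. A useful embedding should give a small score when $S$ is close to a subset of $T$, and a proportionally large score when it is far from every subset. One fixed embedding should do this for all pairs, down to the resolution $\varepsilon$ of the data.

**Related works.** The hat-activation model of [1] is Lipschitz in expectation, and its expected score is at least a constant times the *square* of the containment distance. Its bound on the failure probability of a single pair at distance $\varepsilon$ becomes small only when $m\gtrsim\varepsilon^{-2}$. That paper leaves open both universality on infinite ground sets and the extension to subgraph matching.

On a ground set of size $n$, the least MAS dimension is a classical order dimension [5; 8, Lemma 3.1]. For fixed $k\ge2$ it is $\Theta(\log\log n)$, by work of Hajnal and Spencer [6]. Rounding to a net therefore separates pairs at distance $\varepsilon$ with $O(\log\log(1/\varepsilon))$ coordinates, but the resulting map is discontinuous. For the *symmetric* Wasserstein distance, sorting gives bi-Lipschitz embeddings in a fixed dimension [9, 10]. We show that the asymmetric problem behaves differently. Appendix A discusses further work and the origins of our tools.

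**Summary of our goal.** We address four questions. **(1)** What is the trade-off between dimension and stability? **(2)** What is the best Hölder exponent of a weakly MAS function? **(3)** Which architectures attain these limits? **(4)** How large must the latent space of a universal monotone model be?

### 1.1 Main Results

In this overview $k$ and $d$ are fixed, and $L=\log(1/\varepsilon)$.

**Dimension and distortion.** Theorem 3 determines the optimal distortion up to constant factors, for every $\ell_p$ hinge score and every dimension above a constant multiple of the existence threshold. For the $\ell_1$ score the answer is $\Theta(L)$, and $O(\log L)$ coordinates already attain it. For the $\ell_\infty$ score, constant distortion takes $\Theta(L\log L)$ coordinates.

**Hölder separability.** A Lipschitz weakly MAS function with separation modulus $\omega$ exists if and only if $\int_0^1\omega(u)u^{-2}\,du<\infty$ (Theorem 6).

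**Neural models.** The optimal maps sort scalar features of the elements. Monotone sum-pooling models, including MASNET [1], need $\Omega(L/\log L)$ coordinates even when their Lipschitz constants are polynomial in $1/\varepsilon$ (Theorem 7).

**Universality.** The best monotone encoder with $m$ coordinates approximates all monotone Lipschitz set functions with error $2^{-2^{\Theta(m)}}$ (Theorem 8).

**Summary of contributions.** The main contribution is the pair of matching bounds in Theorem 3. The upper bound comes from a construction that reuses the same coordinates at every scale while letting their slopes accumulate only additively. The lower bound shows that every scale must use about $\log L$ coordinates at a typical point.

## 2 Dimension and distortion of stable MAS functions

**Notation.** Logarithms are to base $2$, and $\varepsilon=2^{-L}$ for an integer $L\ge2$. The ground set $V\subset\mathbb R^d$ is compact and convex, with Euclidean diameter $1$. Our upper bounds pass to all its subsets. Let $\mathcal P_{\le k}(V)$ be the collection of multisets with at most $k$ elements. For $|S|\le|T|$, the asymmetric distance of [1] is
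$$d_{\rm as}(S,T)=\min_{\tau:S\hookrightarrow T}\sum_{x\in S}\|x-\tau(x)\|,$$
where injections and sums respect multiplicities. Put $\delta(S,T)=\min\{1,d_{\rm as}(S,T)\}$, and put $\delta(S,T)=1$ if $|S|>|T|$. Then $\delta(S,T)=0$ exactly when $S\subseteq T$. Composing injections shows that $\delta$ satisfies the triangle inequality. Also $\delta\le d_{\rm as}\le k\delta$ wherever $d_{\rm as}$ is defined.

**Proofs.** Complete proofs appear in Appendix B.

**Definition 1 (Stable MAS function).** Fix $1\le p\le\infty$. A map $F:\mathcal P_{\le k}(V)\to\mathbb R^m$ is *$(\varepsilon,D)$-MAS* if
$$\|[F(S)-F(T)]_+\|_p\le D\,\delta(S,T)\qquad\text{for all }S,T,\tag{1}$$
$$\|[F(S)-F(T)]_+\|_p\ge \delta(S,T)\qquad\text{whenever }\delta(S,T)\ge\varepsilon.\tag{2}$$
Let $D_p(m,\varepsilon)\in[1,\infty]$ be the infimum of the *distortions* $D$ of such maps.

Condition (1) makes $F$ monotone and Lipschitz. Condition (2) is separability with a margin.

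### 2.1 Prologue: separation requires peaks

**Example 2.** Let $V=[0,1]$, $S=\{x\}$ and $T=\{x-r,x+r\}$. Write $f_i(x)=F(\{x\})[i]$. A monotone $F$ separates $S$ from $T$ only if $f_i(x)>\max\{f_i(x-r),f_i(x+r)\}$ for some $i$. So at every point and every scale, some coordinate must have a peak. Peaks consume variation, and a Lipschitz function has a limited supply of it.

### 2.2 The optimal trade-off

**Theorem 3 (Dimension versus distortion).** Let $1\le p\le\infty$.

(a) If $k\ge2$ and $m\le\log L$, then $D_p(m,\varepsilon)=\infty$.

(b) If $k\ge2$, then $D_p(m,\varepsilon)\ge L^{1/p}/8$ for every $m$. If $k\ge4$ and $L$ exceeds an absolute constant, then also
$$D_p(m,\varepsilon)\ge\frac L{32}\Big(\frac{\log L}m\Big)^{1-1/p}.$$

(c) For every $k$ there is $C=C(k)$ such that, whenever $m\ge Cd\log L$,
$$D_p(m,\varepsilon)\le C\,d^{(1/2-1/p)_+}\max\Big\{L^{1/p},\;L\Big(\frac{d\log L}m\Big)^{1-1/p}\Big\}.$$

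For fixed $k\ge4$ and $d$, parts (b) and (c) match. For $p\le2$, the ambient dimension $d$ costs only a linear factor in $m$ and nothing in the distortion.

**Proof sketch of the lower bounds.** Part (a) is the Erdős–Szekeres argument of [1, 6]. For (b), a telescoping sum bounds the total relative height of the peaks of $f_i$, over all scales, by its variation. Each of the $L$ scales needs peaks almost everywhere, which gives the first bound. To get the second, we add two distant points to the set $T$ of Example 2. For most $x$, they can be chosen to cancel the roughly $\log L$ highest peaks at $x$, so the remaining peaks must supply the whole margin.

### 2.3 Construction of optimal embeddings

The central step takes place on the line. The weight $v_t$ below is the share of the Lipschitz constant spent at scale $2^{-t}$.

**Proposition 4 (Peak functions).** For every $k$ there are $C_1,c_1>0$, and for every $L\ge2$ an integer $n\le C_1\log L$, with the following property. Given $v_0,\dots,v_L\ge0$ with sum at most $1$, there are $C_1$-Lipschitz functions $f_1,\dots,f_n:\mathbb R\to[0,10]$ such that the following holds. Let $t\in\{0,\dots,L\}$, $x\in\mathbb R$ and $Y\subset\mathbb R$, where $|Y|\le k$ and $2^{-t}\le|x-y|\le1$ for all $y\in Y$. Then at least $c_1n$ indices $i$ satisfy
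$$f_i(x')-f_i(y)\ge c_1v_t2^{-t}\qquad\text{for all }y\in Y\text{ and }|x'-x|\le c_12^{-t}.$$

**Proof idea.** We add bumps from coarse scales to fine ones. A small bump creates a peak only where the function is nearly flat, so the functions must be flattened again between scales. Flattening half of an interval doubles the slope on the other half, and doing this repeatedly would give exponentially large slopes.

We avoid this by flattening functions in pairs with equal absolute slope. One becomes flat on the left half and the other on the right half. At every point, the sum of the absolute slopes is unchanged, while the number of sloping functions is nearly halved. At most one function of each slope size is left unpaired, and there are only $O(\log L)$ sizes. Hence most functions are flat and ready for reuse, at *every* point and every scale.

For $\varphi:V\to[0,\infty)$, let $\varphi^\downarrow(S)\in\mathbb R^k$ list the values $\varphi(x)$, $x\in S$, in decreasing order, padded with zeros. A *sort-pooling map* is a concatenation of such maps.

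**Proposition 5 (Sort pooling).** For every $k$ there are $C,c>0$, and for all $d$ and $L\ge2$ an integer $m_0\le Cd\log L$, with the following property. Given $v_0,\dots,v_L\ge0$ with sum at most $1$, there is a sort-pooling map $F:\mathcal P_{\le k}(V)\to\mathbb R^{m_0}$ such that:

(i) $m_0^{-1/p}\,\|[F(S)-F(T)]_+\|_p\le(Cd)^{(1/2-1/p)_+}\,\delta(S,T)$ for all $p,S,T$.

(ii) If $t\in\{0,\dots,L\}$ and $\delta(S,T)\ge2^{-t}$, then at least $cm_0$ coordinates of $F(S)-F(T)$ are at least $cv_t2^{-t}$.

**Proof idea.** We find a small cluster containing more elements of $S$ than of $T$, project to a line, and place a peak on the cluster. Theorem 3(c) follows by dividing the scales among $m/m_0$ such maps.

**Summary.** Table 1 lists the three most common scores.

| Score | $m\le\log L$ | $C\log L\le m\le L\log L$ | $m\ge L\log L$ |
|---|---|---|---|
| $\ell_1$ | impossible | $\Theta(L)$ | $\Theta(L)$ |
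| $\ell_2$ | impossible | $\Theta\big(L\sqrt{(\log L)/m}\big)$ | $\Theta(\sqrt L)$ |
| $\ell_\infty$ | impossible | $\Theta\big(L(\log L)/m\big)$ | $\Theta(1)$ |

*Table 1: Optimal distortion at resolution $2^{-L}$, for fixed $k\ge4$ and $d$, and large $L$.*

## 3 Optimal Hölder separability of weakly MAS functions

We now keep the upper Lipschitz constant fixed and ask how large the margin can be. This is the notion of stability studied in [1].

**Theorem 6 (Attainable moduli).** Let $k\ge2$. Let $\omega:[0,1]\to[0,\infty)$ be nondecreasing and vanish exactly at $0$. The following are equivalent.

(a) $\int_0^1\omega(u)u^{-2}\,du<\infty$.

(b) There are $c>0$ and a random scalar set function $F(\cdot\,;w)$, monotone for every $w$, such that for all $S,T$,
$$c\,\omega(\delta(S,T))\le\mathbb E_w[F(S;w)-F(T;w)]_+\le\delta(S,T).$$

(c) There is $c>0$ such that, for every $L$, some map $F$ with $m\le C(k)\,d\log L$ coordinates satisfies
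$$c\,\omega(\delta(S,T))\le\tfrac1m\|[F(S)-F(T)]_+\|_1\le\delta(S,T),$$
the upper bound for all pairs and the lower bound whenever $\delta(S,T)\ge2^{-L}$.

When they hold, $c$ can be chosen to depend only on $k$ and $\omega$.

In particular $\omega(u)=u^\lambda$ is attainable exactly when $\lambda>1$. The modulus $u/\log^2(2/u)$ is attainable, and $u/\log(2/u)$ is not.

**Proof idea.** Condition (a) says that the weights $v_t\propto2^t\omega(2^{-t})$ are summable. Necessity follows from the same telescoping sum as Theorem 3(b).

## 4 Neural modeling of stable MAS functions

### 4.1 Sum pooling needs exponentially more coordinates

The features in Proposition 5 are piecewise linear functions of linear projections, so ReLU networks compute them exactly. The difference from MASNET and monotone Deep Sets [1, 18] is that the features are sorted instead of summed. The next theorem shows that this difference is essential.

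**Theorem 7 (Lower bound for sum pooling).** Let $k\ge4$, $L\ge8$ and $F(S)=M\big(\sum_{x\in S}f(x)\big)$. Suppose that $f:V\to\mathbb R^m_{\ge0}$ is $\Lambda_1$-Lipschitz into $\ell_\infty$, and that $M$ is monotone and $\Lambda_2$-Lipschitz from $\ell_\infty$ to $\ell_p$. Put $\Lambda=\Lambda_1\Lambda_2$. If $F$ satisfies (2), then
$$m\ge\frac{L^2}{16\,\lceil\log2\Lambda\rceil\,\log L}.$$

For fixed $k,d$, and $\Lambda$ a suitable multiple of $L$, sum pooling thus needs $\Omega(L^2/\log^2L)$ coordinates, whereas sort pooling needs $O(\log L)$. The power $L^2$ is correct (Remark 15).

**Proof idea.** A summed feature helps at scale $r$ only where its value lies between $r$ and $2\Lambda r$. It therefore serves few scales at each point. At each scale, the features that do help must identify the point.

### 4.2 Monotone universality on infinite ground sets

For a real set function $g$, let $\omega_g(\varepsilon)=\sup\{g(S)-g(T):\delta(S,T)<\varepsilon\}$. Let $\mathcal G$ be the class of monotone Lipschitz functions defined by $g(S)-g(T)\le\delta(S,T)$ for all $S,T$.

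**Theorem 8 (Universality).**

(a) Let $F$ be $(\varepsilon,D)$-MAS for $p=\infty$. For every continuous monotone $g$ there is a monotone Lipschitz $M:\mathbb R^m\to\mathbb R$ with $\sup|M\circ F-g|\le\omega_g(\varepsilon)$, and $\omega_g(\varepsilon)\to0$ as $\varepsilon\to0$. If $g\in\mathcal G$, the error is at most $\varepsilon$ and $M$ can be taken $1$-Lipschitz.

(b) Let $k\ge2$. For every monotone $F:\mathcal P_{\le k}(V)\to\mathbb R^m$ there is $g\in\mathcal G$ such that $\sup|M\circ F-g|\ge2^{-2^m-1}$ for every monotone $M$.

By Theorem 3(c), a single encoder with $O(\log\log(1/\varepsilon))$ coordinates and Lipschitz constant $O(\log(1/\varepsilon))$ serves all of $\mathcal G$ with error $\varepsilon$. By (b), this dimension is optimal up to a factor depending on $k$ and $d$. Vector-valued targets are handled one coordinate at a time.

### 4.3 Subgraph matching

Consider graphs with at most $k$ vertices and vertex features in $V$. Let $\delta(G,H)$ be the least total feature displacement of an injective homomorphism $G\to H$, truncated at $1$. Set $\delta(G,H)=1$ if there is no such homomorphism.

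**Corollary 9 (Attributed graphs).** For fixed $k\ge4$ and $d$, large $L$, and $m\ge C(k,d)\log L$, the optimal distortion for this distance is again $\Theta\big(\max\{L^{1/p},L(\log L/m)^{1-1/p}\}\big)$.

## 5 Conclusion and Future Work

The impossibility of MAS functions on a continuum is quantitatively mild: a doubly logarithmic number of coordinates gives a stable test that is valid for all pairs at once. We have determined the cost of stability and shown that it depends strongly on the pooling operation. Natural next steps are to find the joint dependence on $k$, $d$ and $\varepsilon$, and to test whether trained sort-pooling models show the advantage predicted by Theorem 7.

## 6 Limitations

- The bounds match for fixed $k$ and $d$, and our constants grow rapidly with $k$. Some exponential growth is unavoidable, since Kierstead's bound [7] forces $m\ge2^{k-2}\log L$ for large $L$.
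- For $k\in\{2,3\}$ we do not prove the second bound of Theorem 3(b).
- The results concern representation. We give no guarantees on training or network size, and we report no experiments.

## References

[1] S. Sarangi, Y. Sverdlov, N. Dym, A. De. Monotone and separable set functions: characterizations and neural models. NeurIPS, 2025.

[2] I. Vendrov, R. Kiros, S. Fidler, R. Urtasun. Order-embeddings of images and language. ICLR, 2016.

[3] I. Roy, R. Agarwal, S. Chakrabarti, A. Dasgupta, A. De. Locality sensitive hashing in Fourier frequency domain for soft set containment search. NeurIPS, 2023.

[4] R. Ying, Z. Lou, J. You, C. Wen, A. Canedo, J. Leskovec. Neural subgraph matching. arXiv:2007.03092.

[5] B. Dushnik. Concerning a certain set of arrangements. *Proc. Amer. Math. Soc.* 1, 1950.

[6] J. Spencer. Minimal scrambling sets of simple orders. *Acta Math. Acad. Sci. Hungar.* 22, 1971.

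[7] H. A. Kierstead. On the order dimension of 1-sets versus $k$-sets. *J. Combin. Theory Ser. A* 73, 1996.

[8] D. Lewis, V. Souza. The order dimension of divisibility. *J. Combin. Theory Ser. A* 179, 2021.

[9] R. Balan, N. Haghani, M. Singh. Permutation invariant representations with applications to graph deep learning. arXiv:2203.07546.

[10] Y. Davidson, N. Dym. On the Hölder stability of multiset and graph neural networks. ICLR, 2025.

[11] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[12] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.

[13] T. Tao. Embedding the Heisenberg group into a bounded-dimensional Euclidean space with optimal distortion. *Rev. Mat. Iberoam.* 37, 2021.

[14] J. R. Lee, A. Naor. Embedding the diamond graph in $L_p$ and dimension reduction in $L_1$. *Geom. Funct. Anal.* 14, 2004.

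[15] P. Erdős, G. Szekeres. A combinatorial problem in geometry. *Compositio Math.* 2, 1935.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.

[18] M. Zaheer et al. Deep sets. NeurIPS, 2017.

[19] A. Syed, A. Nambiar, J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

[20] K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556.

[21] M. Charikar, K. Makarychev, Y. Makarychev. Directed metrics and directed graph partitioning problems. SODA, 2006.

# Appendix

## A Further discussion of related work

Embeddings of asymmetric distances into directed $\ell_1$ were studied in [21]. Sum pooling is known to fail the bi-Lipschitz property for the symmetric distance [11]. Recent work treats the latent dimension of universal set models without monotonicity [19], and the dimension of inner-product retrieval [20]. Those results do not involve coordinatewise order.

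Several of our ingredients are borrowed. Summing bumps over scales is Assouad's method [12]. Choosing the bumps by a binary array in which every short pattern occurs is the idea of Hajnal and Spencer [6]. Sorting one-dimensional projections comes from [9]. The telescoping argument is modeled on uniform convexity arguments such as [14], although restricting it to peaks makes it work for $p=1$ too. The outer map in Theorem 8 is a one-sided McShane extension [17].

Reusing few coordinates across many scales at optimal distortion is also the theme of Tao's embedding of the Heisenberg group [13], which uses a Nash–Moser iteration. We use the elementary pairing procedure of Section B.2, which resembles lamination in convex integration.

## B Proofs of the results

### B.1 Lower bounds

Identify a unit segment in $V$ with $[0,1]$. Let $X=\varepsilon\mathbb Z\cap[0,1]$ and $X_0=X\cap[1/4,3/4]$, so that $|X|=2^L+1$ and $|X_0|>2^{L-1}$.

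**Lemma 10 (Monotone triples).** Let $Z\subset\mathbb R$ have more than $2^{2^s}$ points, and let $f:Z\to\mathbb R^s$. Then there are $y<x<z$ in $Z$ with $f(x)\le\max\{f(y),f(z)\}$ coordinatewise.

*Proof.* A real sequence with more than $N^2$ terms has a monotone subsequence with more than $N$ terms [15]. Apply this once per coordinate. At least three points remain, and every coordinate is monotone on them. ∎

For $g:X\to\mathbb R$, $x\in X_0$, $2\le t\le L$ and $r=2^{-t}$, define the relative peak height
$$b_tg(x)=r^{-1}\big[g(x)-\max\{g(x-r),g(x+r)\}\big]_+.$$
For vector-valued functions, apply $b_t$ to each coordinate.

**Lemma 11 (Total peak height).** For $1\le q<\infty$,
$$\sum_{t=2}^L\sum_{x\in X_0}(b_tg(x))^q\le\sum_{x\in X\setminus\{1\}}\Big|\frac{g(x+\varepsilon)-g(x)}\varepsilon\Big|^q.$$

*Proof.* Extend $g$ to $\varepsilon\mathbb Z$ by $g(0)$ on the left and $g(1)$ on the right. Let $E(r)=\sum_{x\in\varepsilon\mathbb Z}|(g(x+r)-g(x))/r|^q$. Put $u=(g(x)-g(x-r))/r$ and $v=(g(x+r)-g(x))/r$. Then
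$$E(r)-E(2r)=\sum_{x\in\varepsilon\mathbb Z}\Big(\frac{|u|^q+|v|^q}2-\Big|\frac{u+v}2\Big|^q\Big).$$
Every term is nonnegative by convexity. If $b=b_tg(x)>0$, then $u>0>v$ and $b=\min\{u,-v\}$. Hence
$$\frac{|u|^q+|v|^q}2\ge\Big(\frac{|u|+|v|}2\Big)^q=\Big(\Big|\frac{u+v}2\Big|+b\Big)^q\ge\Big|\frac{u+v}2\Big|^q+b^q.$$
Summing over $t$ bounds the left side of the lemma by $E(\varepsilon)$. ∎

**Proof of Theorem 3(a) and (b).** Let $F$ be $(\varepsilon,D)$-MAS, and put $f(x)=F(\{x\})$. By (1), $F(T)\ge f(y)$ for all $y\in T$, and $\|f(x+\varepsilon)-f(x)\|_p\le2D\varepsilon$.

*Part (a).* If $m\le\log L$, Lemma 10 on $X$ gives distinct $x,y,z$ with $F(\{x\})\le F(\{y,z\})$. This contradicts (2).

*First bound of (b).* Condition (2) for $S=\{x\}$ and $T=\{x-r,x+r\}$ gives $\|b_tf(x)\|_p\ge1$. For $p<\infty$, sum Lemma 11 with $q=p$ over the coordinates:
$$(L-1)2^{L-1}\le2^L(2D)^p.$$
Thus $D\ge L^{1/p}/8$. For $p=\infty$ the bound follows from $D\ge1$.

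*Second bound of (b).* For $m>L^2$ it follows from the first bound. So assume $\log L<m\le L^2$, and let $s=\lfloor\log L\rfloor-2$. Fix an integer $t\in[L/2,L]$ and put $r=2^{-t}$. Call $x\in X_0$ *light* if $\|b_tf(x)\|_1<s^{1-1/p}$. We claim that at most $2^{L-2}$ points are light.

For a light $x$, write $b=b_tf(x)$, and let $A(x)$ index the $s$ largest entries of $b$. Every other entry is at most $\|b\|_1/s$. Therefore
$$\|b|_{A(x)^c}\|_p\le\|b\|_1^{1/p}\,(\|b\|_1/s)^{1-1/p}<1.\tag{3}$$

Suppose the claim fails. There are $2^{L-t}$ residue classes of $X$ modulo $r$, so one contains at least $2^{t-2}$ light points. These are pairwise at distance at least $r$. There are at most $m^s\le L^{2\log L}$ possible sets $A(x)$. Hence some set $A$ is shared by at least
$$2^{L/2-2}L^{-2\log L}>2^{L/4}\ge2^{2^s}$$
of these points, provided $L$ is large. Lemma 10 gives $y<x<z$ among them with $f_i(x)\le\max\{f_i(y),f_i(z)\}$ for all $i\in A$.

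Let $T=\{x-r,x+r,y,z\}$, so that $\delta(\{x\},T)=r$. The vector $[F(\{x\})-F(T)]_+$ vanishes on $A$ and is at most $r\,b_tf(x)$ elsewhere. By (3), its norm is less than $r$. This contradicts (2) and proves the claim.

So for each of at least $L/2$ values of $t$, at least $2^{L-2}$ points are not light. Lemma 11 with $q=1$, together with $\|\cdot\|_1\le m^{1-1/p}\|\cdot\|_p$, gives
$$\frac L2\,2^{L-2}s^{1-1/p}\le2^L\cdot2D\,m^{1-1/p}.$$
Since $s\ge(\log L)/2$ for large $L$, the bound follows. ∎

### B.2 Construction of peak functions

We prove Proposition 4.

**Scales and heights.** Let $\theta=2^{-10k-2}$, and fix an integer $B\ge3$ with $2^{-B}\le\theta/(27k)$. Put $r_j=2^{-Bj}$. For $0<u\le1$, let $j(u)\ge1$ be the integer with
$$4r_{j(u)}\le u<4r_{j(u)-1}.$$
Put $J=j(2^{-L})=\lceil(L+2)/B\rceil\le L$. For $0\le j\le J$, let $w_j$ be the least number in $2^{\mathbb Z}$ that is at least
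$$\frac1L+\sum_{t=0}^Lv_t\,2^{-|j-j(2^{-t})|}.$$
Then
$$w_j\ge1/L,\qquad w_{j+1}\le2w_j,\qquad w_{j(2^{-t})}\ge v_t,\qquad\sum_jw_j\le10.$$
The heights $h_j=w_jr_j$ satisfy $h_{j+1}\le h_j/4$, so $\sum_{l>j}h_l\le h_j/2$.

A dyadic interval of *generation* $g$ is a closed dyadic interval of length $2^{-g}$. The *$j$-cell* with index $z\in\mathbb Z$ is $[zr_j,(z+1)r_j]$, and the *$j$-node* with index $z$ is $zr_j$. Write $z_j(x)=\lfloor x/r_j\rfloor$.

**A binary array.** Let $P=2^{B+3}$ and $R=B+4+\log L$. We choose bits $\xi_i(j,z)$ for $i\in[n]$, $0\le j\le J$ and $z\in\mathbb Z/P\mathbb Z$. We require that every assignment of bits to at most $10k$ positions $(j,z)$ is matched by at least $2\theta n$ indices $i$.

Choose the bits independently and uniformly. An index matches a given assignment with probability at least $4\theta$. By Chernoff's bound, the requirement fails for that assignment with probability at most $e^{-\theta n/2}$. There are at most $(2(L+1)P+1)^{10k}$ assignments. So a suitable array exists for some $n=O_k(\log L)$ depending only on $k$ and $L$. We also take $n\ge2^BR$.

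**The procedure.** Start with all $f_i=0$, at generation $0$. We maintain the following invariant. Each $f_i$ is continuous and is affine on each interval of the current generation, and its absolute slope there is zero or a power of two in $[1/L,2^{B+4}]$.

Stage $j=0,\dots,J$ starts at generation $Bj$. It consists of one raising step followed by $B$ pairing rounds.

*Raising step $j$.* The $j$-node $z$ is *raised for $i$* if $\xi_i(j,z\bmod P)=1$ and $f_i$ has slope zero on both adjacent $j$-cells. Add to $f_i$ the function that equals $h_j$ at raised nodes, equals $0$ at the other $j$-nodes, and is affine on each $j$-cell. On a cell with nonzero slope nothing changes. On a flat cell the slope becomes $0$ or $\pm w_j$. The invariant is preserved.

*Pairing round.* Treat each interval $I$ of the current generation separately. For each power of two $\sigma<2^{B+4}$, divide the indices with absolute slope $\sigma$ on $I$ into pairs, leaving at most one unpaired. For each pair $(i,i')$, keep the values at the endpoints of $I$ and make the following changes:

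- $f_i$ gets twice its old slope on the left half of $I$, and slope zero on the right half.
- $f_{i'}$ gets slope zero on the left half, and twice its old slope on the right half.

Then pass to the next generation. The invariant is again preserved.

A pairing round does not change the minimum or maximum of $f_i$ on any interval of the current generation or an earlier one. Raising step $l$ adds a value in $[0,h_l]$. This gives the following property.

> **(★)** Suppose $\alpha\le f_i\le\beta$ on a $j$-cell just after raising step $j$. Then the same bounds hold there until raising step $j+1$, and the final function satisfies $\alpha\le f_i\le\beta+h_j/2$ there.

The final functions are $2^{B+4}$-Lipschitz and take values in $[0,\sum_jh_j]\subseteq[0,10]$.

**Lemma 12 (Most functions are flat).** Just before raising step $j$, at most $\theta n/(9k)$ functions have nonzero slope on any given $j$-cell.

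*Proof.* This is trivial for $j=0$. For $j\ge1$, follow the nested dyadic intervals that contain the cell. In a pairing round, the sum of the absolute slopes on either half equals the previous sum on the whole interval. Raising step $l$ increases this sum by at most $nw_l$. So the sum never exceeds $10n$, and at most $2^{-B}n$ functions have the maximal absolute slope $2^{B+4}$.

Let $N$ count the other functions with nonzero slope. They have at most $R$ different absolute slopes, so at most $R$ are unpaired. Each pair leaves one sloping function on each half. A round therefore replaces $N$ by at most $(N+R)/2$. After the $B$ rounds of stage $j-1$, we have $N\le2^{-B}n+R\le2\cdot2^{-B}n$. The total is at most $3\cdot2^{-B}n\le\theta n/(9k)$. ∎

**Choosing the indices.** Fix $t,x,Y$ as in the proposition. For each $y\in Y$, put $j=j(|x-y|)\in[1,J]$ and prescribe ten bits:
$$\xi(l,z_l(x)+e)=1\quad\big(l\in\{j-1,j\},\ -1\le e\le2\big),\qquad\xi(j,z_j(y)+e)=0\quad(e=0,1).$$

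These prescriptions are jointly consistent. Indeed, the positions of the ones at a given stage depend only on $x$. If $y$ prescribes zeros at stage $j$, then $4\le|z_j(x)-z_j(y)|\le2^{B+2}$. So the indices of a prescribed one and a prescribed zero differ by an integer of absolute value between $2$ and $2^{B+2}+2<P$.

At least $2\theta n$ indices match all the prescriptions. For each $y$, let $U_y$ be the union of the nine $(j-1)$-cells whose indices are within $4$ of $z_{j-1}(x)$. It contains the $j$-cell with index $z_j(y)$. Discard every $i$ for which $f_i$ is nonconstant on $U_y$ just before raising step $j-1$. By Lemma 12, doing this for all $y$ discards at most $\theta n$ indices. At least $\theta n$ remain.

**Verifying the peak.** Take a remaining $i$ and a point $y\in Y$, and put $j=j(|x-y|)$. Let $\gamma$ be the value of $f_i$ on $U_y$ just before raising step $j-1$.

That step raises the four prescribed nodes around $x$. Afterwards $f_i\le\gamma+h_{j-1}$ on $U_y$, with equality on three $(j-1)$-cells that cover $[x-r_{j-1},x+r_{j-1}]$. By (★), this remains true until raising step $j$.

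The $j$-cells adjacent to the four prescribed $j$-nodes around $x$ lie within distance $3r_j\le r_{j-1}$ of $x$. So $f_i$ is flat on them, and these four nodes are raised. After raising step $j$, we have $f_i=\gamma+h_{j-1}+h_j$ on three $j$-cells that cover $[x-r_j,x+r_j]$. Neither endpoint of the cell of $y$ is raised, so $f_i\le\gamma+h_{j-1}$ on that cell. By (★), the final function satisfies
$$f_i(x')-f_i(y)\ge h_j/2\qquad\text{whenever }|x'-x|\le r_j.$$

Finally, $j\le j^*:=j(2^{-t})$. Hence $r_j\ge r_{j^*}>2^{-B-2}2^{-t}$ and $h_j\ge h_{j^*}\ge v_tr_{j^*}$. The proposition holds with $c_1=2^{-B-3}\le\theta$. ∎

### B.3 From the line to multisets

**Lemma 13 (Projections).** There are $\kappa=\kappa(k)\in(0,1)$ and vectors $a_1,\dots,a_N\in\mathbb R^d$, with $N=O(k^2d)$, such that for every $u\in\mathbb R^d$:

(i) $\frac1N\sum_\ell\langle a_\ell,u\rangle^2\le\|u\|^2$.

(ii) $\kappa\|u\|\le|\langle a_\ell,u\rangle|\le\|u\|$ for all but at most $N/(4k)$ indices $\ell$.

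*Proof.* Take independent standard Gaussian vectors $g_1,\dots,g_N$. We use two standard facts [16, Sections 7.3 and 8.3]. First, the matrix with these rows has operator norm at most $\sqrt N+\sqrt d+t$ with probability at least $1-2e^{-ct^2}$. Second, over a class of VC dimension $O(d)$, the expected largest deviation of empirical from true probabilities is $O(\sqrt{d/N})$.

For unit vectors $u$, the slabs $\{g:|\langle g,u\rangle|<1/(16k)\}$ form such a class, and each has probability at most $1/(16k)$. Take $N=Ck^2d$ with $C$ large. With positive probability, every unit $u$ satisfies $\frac1N\sum_\ell\langle g_\ell,u\rangle^2\le4$, and its slab contains at most $N/(8k)$ of the vectors. By Markov's inequality, at most $N/(8k)$ of them have $|\langle g_\ell,u\rangle|>\sqrt{32k}$. Put $a_\ell=g_\ell/\sqrt{32k}$ and $\kappa=1/(16k\sqrt{32k})$. ∎

**Lemma 14 (An unbalanced cluster).** Let $0<\eta\le1/(3k)$, $|S|\le|T|\le k$ and $\delta(S,T)\ge\Delta>0$. Then there are $x\in S$, $\rho\in[\eta^{2k^2}\Delta,\Delta]$ and $s\ge1$ such that $s$ elements of $S$ lie within distance $\eta\rho$ of $x$, while fewer than $s$ elements of $T$ are at distance less than $\rho$ from $x$.

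*Proof.* The elements of $S$ and $T$ determine fewer than $2k^2$ distances. So for some $\rho=\eta^e\Delta$ with $0\le e<2k^2$, none lies in $(\eta\rho,\rho)$. Since $2\eta<1$, being within distance $\eta\rho$ is then an equivalence relation on these elements. If every class had at least as many elements of $T$ as of $S$, matching within classes would cost at most $k\eta\rho<\Delta$. So some class has more elements of $S$, and we take $x\in S$ in that class. ∎

**Proof of Proposition 5.** Put
$$\eta=\min\{1/(3k),\,c_1\kappa/2\},\qquad K=\big\lceil\log\big(2/(\kappa\eta^{2k^2})\big)\big\rceil.$$
Extend $v_t$ by zero outside $\{0,\dots,L\}$. Apply Proposition 4 with $L+K$ in place of $L$ and with the weights
$$v'_{t'}=\frac1{K+1}\sum_{t=t'-K}^{t'}v_t,$$
whose sum is at most $1$. With $C_2=\max\{11,C_1\}$, define
$$\varphi_{\ell,i}(x)=\frac{1+f_i(\langle a_\ell,x\rangle)}{C_2}\in[1/C_2,1],\qquad F=\big(\varphi_{\ell,i}^\downarrow\big)_{\ell\in[N],\,i\in[n]}.$$
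The dimension is $m_0=kNn=O_k(d\log L)$.

*Part (i).* If $\delta(S,T)=1$, it suffices that all coordinates lie in $[0,1]$. Otherwise let $\tau$ be an optimal injection, and put $e_\ell=\sum_{x\in S}|\langle a_\ell,x-\tau(x)\rangle|$. The $s$ elements of $S$ with the largest values of $\varphi_{\ell,i}$ are mapped to $s$ elements of $T$, and each value drops by at most $e_\ell$. So every coordinate of $\varphi_{\ell,i}^\downarrow(S)-\varphi_{\ell,i}^\downarrow(T)$ is at most $e_\ell$.

Minkowski's inequality and Lemma 13(i) give $(\frac1N\sum_\ell e_\ell^2)^{1/2}\le\delta(S,T)$. Therefore $N^{-1/p}\|e\|_p\le N^{(1/2-1/p)_+}\delta(S,T)$, which proves (i).

*Part (ii).* If $|S|>|T|$, coordinate $|S|$ of every block $(\ell,i)$ has difference at least $1/C_2$, and we are done.

Otherwise apply Lemma 14 with $\Delta=2^{-t}$. Let $S'$ consist of the $s$ elements of $S$ near $x$, and let $Y$ consist of the elements of $T$ at distance at least $\rho$ from $x$. Choose $t'$ with $2^{-t'}\le\kappa\rho<2^{1-t'}$. Then $t\le t'\le t+K$ and $\eta\rho\le c_12^{-t'}$.

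At least $N/2$ indices $\ell$ satisfy Lemma 13(ii) simultaneously for the at most $2k$ vectors $x-z$, $z\in S'\cup Y$. For such $\ell$,
$$2^{-t'}\le|\langle a_\ell,x-y\rangle|\le1\quad(y\in Y),\qquad|\langle a_\ell,x-x'\rangle|\le c_12^{-t'}\quad(x'\in S').$$
By Proposition 4, at least $c_1n$ indices $i$ then satisfy
$$\varphi_{\ell,i}(x')-\varphi_{\ell,i}(y)\ge\mu:=c_1v'_{t'}2^{-t'}/C_2\qquad(x'\in S',\ y\in Y).$$
The values on $S'$ also exceed the padding value $0$ by at least $1/C_2\ge\mu$. Fewer than $s$ elements of $T$ lie outside $Y$, so
$$\varphi_{\ell,i}^\downarrow(S)[s]-\varphi_{\ell,i}^\downarrow(T)[s]\ge\mu\ge\frac{c_12^{-K}}{C_2(K+1)}\,v_t2^{-t}.$$
This holds for at least $c_1Nn/2=c_1m_0/(2k)$ coordinates. ∎

**Proof of Theorem 3(c).** Let $G=\min\{L+1,\lfloor m/m_0\rfloor\}\ge1$. Partition $\{0,\dots,L\}$ into $G$ blocks, each of size at most $h=\lceil(L+1)/G\rceil\le3L/G$. For each block, apply Proposition 5 with $v_t=1/h$ on the block and $v_t=0$ elsewhere. Concatenate the resulting maps and pad with zeros.

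By (i), the hinge score is at most $(Gm_0)^{1/p}(Cd)^{(1/2-1/p)_+}\delta(S,T)$. If $\delta(S,T)\ge\varepsilon$, choose $t\le L$ with $2^{-t}\le\delta(S,T)<2^{1-t}$. By (ii), the block containing $t$ makes the score at least $(cm_0)^{1/p}\,c\,\delta(S,T)/(2h)$. After rescaling, the distortion is
$$O_k\big(d^{(1/2-1/p)_+}\,L\,G^{1/p-1}\big).$$
Since $G\ge\min\{L,m/(2m_0)\}$, this is the stated bound. ∎

### B.4 Hölder separability

**Proof of Theorem 6.** Since $\omega$ is nondecreasing, (a) is equivalent to
$$Z:=\sum_{t\ge0}2^t\,\omega(\min\{1,2^{1-t}\})<\infty.$$
Assume this, and let $v_t$ be the $t$-th term divided by $Z$. If $2^{-t}\le\delta(S,T)<2^{1-t}$, then $v_t2^{-t}\ge\omega(\delta(S,T))/Z$. Proposition 5 with $p=1$ and the weights $v_0,\dots,v_L$ now gives (c).

For (b), let $F_t$ be the map of Proposition 5 with $L=\max\{2,t\}$ and all the weight on $t$. Choose $t$ with probability $v_t$, and then choose a uniformly random coordinate of $F_t$. Each such coordinate is monotone. The expected score is at most $\delta(S,T)$ by (i), and at least $c^2\omega(\delta(S,T))/Z$ by (ii).

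Conversely, assume (b), and let $g(x)=F(\{x\};w)$ on $X$. Monotonicity and the pair in Example 2 give $\mathbb E\,b_tg(x)\ge c\,2^t\omega(2^{-t})$. The upper bound gives $\mathbb E|g(x+\varepsilon)-g(x)|\le2\varepsilon$. Taking expectations in Lemma 11 with $q=1$, we obtain
$$\sum_{t=2}^L2^t\omega(2^{-t})\le4/c\qquad\text{for every }L.$$
This is (a). The same argument, applied to a uniformly random coordinate, shows that (c) implies (a). ∎

The converse uses the upper Lipschitz bound only for singletons. It therefore also applies under the symmetric upper Lipschitz condition of [1].

### B.5 Neural models

**Proof of Theorem 7.** Rescale so that $\Lambda_2=1$ and $\Lambda_1=\Lambda$. Since $M(u)\le M(\max\{u,v\})$, we have $\|[M(u)-M(v)]_+\|_p\le\|[u-v]_+\|_\infty$.

Let $r=2^{-t}$ with $L/2\le t\le L$, and let $x,y\in X_0$ satisfy $|x-y|\ge r$. Apply (2) to $\{x\}$ and the multiset $\{x+r,x+r,y,y\}$. Some coordinate $i$ satisfies
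$$f_i(x)\ge2f_i(x+r)+2f_i(y)+r.$$
As $f_i\ge0$ and $f_i(x+r)\ge f_i(x)-\Lambda r$, this forces $\Lambda\ge1$ and
$$r\le f_i(x)<2\Lambda r,\qquad f_i(x)>2f_i(y).\tag{4}$$

Put $H=\lceil\log2\Lambda\rceil$, and define the signature
$$\sigma_t(x)=\big\{(i,\lfloor\log(f_i(x)/r)\rfloor):r\le f_i(x)<2\Lambda r\big\}\subseteq[m]\times\{0,\dots,H-1\}.$$
By (4), points at distance at least $r$ have different signatures.

For fixed $x$, each $i$ appears in $\sigma_t(x)$ for at most $H$ values of $t$. So for some $t\in[L/2,L]$, the mean of $|\sigma_t(x)|$ over $X_0$ is at most $2mH/L$. At least $2^{L-2}$ points then have $|\sigma_t(x)|\le s:=4mH/L$. At least $2^{t-2}$ of these lie in one residue class modulo $r$, and their signatures are distinct.

A set of size $mH$ has at most $(emH/s)^s\le L^s$ subsets of size at most $s$. Hence $L/4\le t-2\le(4mH/L)\log L$, which is the claim. ∎

**Remark 15.** For fixed $k$ and $d$, sum pooling satisfies (2) with $m=O(L^2)$ and $\Lambda=O(1)$ when $p=\infty$. Use the notation of Section B.3. For each $t'\le L+K$, put $r=2^{-t'-2}$, and consider the piecewise linear functions with values in $\{0,r\}$ at the nodes $r\mathbb Z$. Only $O(2^L)$ nodes are relevant, so $O(L)$ random such functions realize every assignment to $2k+4$ of them. Compose these functions with the projections $a_\ell$.

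For a good $\ell$, prescribe $r$ at the four nodes around the projection of $x$, and $0$ at the endpoints of the cells containing the projections of $Y$. This feature sums to at least $sr$ on $S$ and to at most $(s-1)r$ on $T$. A constant feature handles $|S|>|T|$, and multiplying by $2^{K+3}$ gives (2).

**Proof of Theorem 8.** (a) If $\delta(S,T)<\varepsilon$, then $S$ is within matching distance $\varepsilon$ of some $T'\subseteq T$ of the same size. Monotonicity gives $g(S)-g(T)\le g(S)-g(T')$. Uniform continuity on the compact sets $V^s$, $s\le k$, now shows that $\omega_g(\varepsilon)\to0$.

Let $A=(\sup g-\inf g)/\varepsilon$, or $A=1$ if $g\in\mathcal G$. In both cases $g(S)-g(T)\le A\,\delta(S,T)$ whenever $\delta(S,T)\ge\varepsilon$. Define
$$M(z)=\inf_T\big\{g(T)+A\,\|[z-F(T)]_+\|_\infty\big\}.$$
This function is monotone and $A$-Lipschitz. Taking $T=S$ gives $M(F(S))\le g(S)$. At $z=F(S)$, each term with $\delta(S,T)\ge\varepsilon$ is at least $g(S)$, by (2). Every other term is at least $g(T)\ge g(S)-\omega_g(\varepsilon)$. Finally, $\omega_g(\varepsilon)\le\varepsilon$ for $g\in\mathcal G$.

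(b) Take $L=2^m$. Lemma 10 gives distinct $x,y,z\in X$ with $F(\{x\})\le F(\{y,z\})$. By the triangle inequality, $g(S)=1-\delta(\{x\},S)$ belongs to $\mathcal G$, and $g(\{x\})-g(\{y,z\})\ge2^{-L}$. A monotone $M$ satisfies $M(F(\{x\}))\le M(F(\{y,z\}))$. So it has error at least $2^{-L-1}$ on one of these two inputs. ∎

**Proof of Corollary 9.** Edgeless graphs are multisets, which gives the lower bound.

For the upper bound, let $Q$ be a graph on $[s]$, where $1\le s\le k$. For a graph $G$ with features $x_v$, let $E_Q(G)$ be the multiset of vectors $s^{-1/2}(x_{\phi(1)},\dots,x_{\phi(s)})$, taken over all injective homomorphisms $\phi:Q\to G$. It has at most $k!$ elements, and they lie in the convex set $s^{-1/2}V^s$, which has diameter $1$.

If $\delta(G,H)<1$, composition with an optimal injective homomorphism $G\to H$ injects $E_Q(G)$ into $E_Q(H)$. Hence, in all cases,
$$\delta(E_Q(G),E_Q(H))\le k!\,\delta(G,H).$$
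Now let $Q$ be the underlying graph of a nonempty $G$. Any injection of $E_Q(G)$ into $E_Q(H)$ must send the vector of the identity map to the vector of an injective homomorphism $G\to H$. By Cauchy–Schwarz,
$$\delta(E_Q(G),E_Q(H))\ge\delta(G,H)/k.$$
The number of graphs $Q$ depends only on $k$. Divide the $m$ coordinates equally among them, apply Theorem 3(c) to each $E_Q$ at resolution $2^{-L-\lceil\log k\rceil}$, concatenate, and multiply by $k$. ∎
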